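# One More Layer: A Short Proof That Graph Convolutional Networks Represent Optimal Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gao, Jasin and Wang (2025) show that a graph convolutional network (GCN) can reproduce the optimal assortments of any finite set of unfoldable instances under the mixed multinomial logit model. Their proof combines a five-step isomorphism lemma with a universal approximation theorem of Stone–Weierstrass type. We give a self-contained proof of about one page. We select a network that distinguishes as many nodes as possible and observe that one more layer cannot improve it. It follows that nodes with equal features correspond under an isomorphism, so the labels can be read from a table. The argument uses no approximation theorem, no injective encoding of multisets, and no simulation of the Weisfeiler–Lehman test. It also covers mean and softmax aggregation. In addition, we prove their size-generalization theorem by an explicit formula.

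## 1. Introduction

A seller who can display only some of its products must choose the set that earns the highest expected revenue. Under the mixed multinomial logit (MMNL) model, this problem is NP-hard already for two customer types (Rusmevichientong et al. 2014), yet online platforms face it repeatedly. Li et al. (2025) therefore encode each instance as a graph and train a graph convolutional network (GCN) to predict the optimal assortment.

Their main theorem states that this prediction task is solvable on any finite sample of *unfoldable* instances. These are the instances in which the Weisfeiler–Lehman (WL) test tells all nodes apart. Although the statement concerns finitely many nodes, its proof passes through approximation theory on compact sets. This raises three questions:

1. *Is there a short proof directly from the definitions?*
2. *Can the accompanying result on size generalization be made equally elementary?*
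3. *Does the main theorem depend on aggregating messages by a sum?*

Our answer to the first question is an extremal argument. Among networks whose updates discard no information, take one that produces the most distinct features on the sample. Two nodes with equal features must then see the same features among their neighbors, since otherwise one more counting layer would separate them. This property shows that features are distinct within each unfoldable instance. It also shows that two instances sharing a single feature value are isomorphic. Hence the feature of a product determines its label.

For the second question, we write down a two-layer network using the fixed-point equation of the multinomial logit (MNL) model. For the third, we note that the extremal argument needs only messages equal to 0 or 1. It therefore also applies to the softmax aggregation used in the experiments of Li et al. (2025).

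After reviewing related work, we set up the model in Section 2 and state the two theorems in Section 3. Section 4 treats other aggregation rules, and Section 5 concludes. Complete proofs are in the appendices, and the main theorem needs only Appendix A.

### 1.1 Literature Review

Three lines of work bear on this paper.

**GCN for optimization.** Gasse et al. (2019) represent integer programs by bipartite graphs. Chen et al. (2023a,b) prove representation theorems for linear and mixed-integer programs, and the latter paper introduces unfoldability. Their proofs equate the separation power of the networks with that of the WL test, and then apply the equivariant Stone–Weierstrass theorem of Azizian and Lelarge (2021). Li et al. (2025) follow this route and refer to Theorem E.1 of Chen et al. (2023a) for the approximation step. Theorems 1 and 2(a) below are their results, and we supply new proofs.

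**Constructive expressiveness results.** Xu et al. (2019) and Morris et al. (2019) build networks that simulate the WL test by encoding neighborhood multisets injectively. Chen et al. (2019) pass from separation to approximation on finite spaces. D'Inverno et al. (2024) avoid the Stone–Weierstrass theorem by encoding unfolding trees in a scalar feature and reading the label from that code. For graphs with node identifiers, Soeteman et al. (2026) combine simulation with a lemma on discretely colored graphs, and they also work with bisimulations.

The last two papers are closest to ours. They do not state Theorem 1, but adapting their method is the simplest earlier route to it that we know. We keep the table lookup and dispense with the encoding and the simulation.

**Partition refinement.** Several ideas in our proof are standard. Splitting a partition against one class at a time appears in Paige and Tarjan (1987), and layers that count neighbors with a given property appear in Barceló et al. (2020). Our Step 2 is the usual induction showing that an equitable partition refines the WL coloring (see Krebs and Verbitsky 2015). Our Step 3 is a form of the classical fact that a discrete stable coloring identifies a graph (see Immerman and Lander 1990). We prove what we use. Our contribution is the extremal choice of the network, which makes these elementary observations sufficient.

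## 2. Model

An instance has $K\ge1$ customer types with proportions $\alpha_k$, and $N\ge1$ products with prices $r_j\ge0$ and attractions $v_{kj}>0$. It also has $M\ge0$ linear constraints, which the empty assortment satisfies. The seller solves

$$
\max_{\boldsymbol x\in\{0,1\}^N}\ \mathcal R(\boldsymbol x)=\sum_{k=1}^K\alpha_k\frac{\sum_j r_jv_{kj}x_j}{1+\sum_j v_{kj}x_j}
\qquad\text{s.t.}\quad \boldsymbol A\boldsymbol x\le\boldsymbol b .
$$

**Graph representation.** The graph $G$ of an instance has a node for each customer type $k$, product $j$ and constraint $i$. These nodes have types $\tau(u)=S,P,C$ and input features $Y_u=[0,\alpha_k,0]$, $[r_j,0,0]$, $[0,0,b_i]$, respectively. Product $j$ is joined to every customer node $k$ by an edge with feature $[v_{kj},0]$, and to every constraint node $i$ by an edge with feature $[0,A_{ij}]$. In particular, $G$ is connected.

We write $\mathcal N(u)$ for the neighbors of $u$ and $Z_{uw}$ for the feature of the edge $uw$. An *isomorphism* is a bijection between node sets that preserves types, input features, edges and edge features. Equivalently, it renumbers the customer types, products and constraints.

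**Networks.** A GCN of depth $L\ge1$ and width $d_{\rm mid}$ starts from $Y_u^0=Y_u$ and computes

$$
Y_u^l=g^{(l)}_{\tau(u)}\Big(Y_u^{l-1},\ \sum_{w\in\mathcal N(u)}f^{(l)}_{\tau(w)\tau(u)}\big(Z_{uw},Y_w^{l-1}\big)\Big),\qquad l=1,\dots,L. \tag{1}
$$

The message functions $f$ and update functions $g$ are arbitrary continuous maps into $\mathbb R^{d_{\rm mid}}$. We call the sum in (1) the *aggregate* at $u$. The output for product $j$ is $\Phi^\sigma(G)_j=\sigma(f_{\rm out}(Y_j^L))$, where $f_{\rm out}$ is continuous and $\sigma(t)=1/(1+e^{-t})$. These networks form the family $\mathcal F^\sigma_{\rm GCN}$ of Li et al. (2025).

## 3. Theoretical Foundation

We state the representation theorem first and then turn to the unconstrained MNL case.

### 3.1 Expressiveness

The WL test (Weisfeiler and Leman 1968), in the form used by Li et al. (2025), assigns the colors $C_u^0=\mathrm{HASH}_{\tau(u),0}(Y_u)$ and

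$$
C_u^l=\mathrm{HASH}_{\tau(u),l}\Big(C_u^{l-1},\ \sum_{w\in\mathcal N(u)}\mathrm{HASH}^E_{\tau(w)\tau(u),l}\big(Z_{uw},C_w^{l-1}\big)\Big). \tag{2}
$$

Hash functions are called admissible when they meet certain injectivity and linear independence conditions. Our proof works for arbitrary hash functions, so these conditions play no role.

**Definition 1 (unfoldable instance).** An instance is *unfoldable* if, for some admissible hash functions and some $T$, distinct nodes of the same type have distinct colors $C^T$. Both the hash functions and $T$ may depend on the instance.

To break ties, Li et al. (2025) use the colors to rank the products of an unfoldable instance, independently of how the nodes are numbered. The *canonical optimal assortment* $\Phi_{\rm assort}(G)\in\{0,1\}^N$ is the lexicographically smallest optimal solution under this ranking. An isomorphism preserves feasibility, revenue and ranks. Hence

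$$
\Phi_{\rm assort}(G)_j=\Phi_{\rm assort}(G')_{\pi(j)}\quad\text{for every isomorphism }\pi:G\to G'. \tag{3}
$$

This is the only property of the labels that we use.

**Theorem 1 (Finite-sample representation).** *Let $\mathcal D$ be a finite set of unfoldable MMNL instances, possibly of different sizes, and let $\varepsilon\in(0,1/2)$. For every width $d_{\rm mid}\ge1$, some $\Phi^\sigma\in\mathcal F^\sigma_{\rm GCN}$ satisfies*

$$
\big|\Phi^\sigma(G)_j-\Phi_{\rm assort}(G)_j\big|\le\varepsilon
\qquad\text{and}\qquad
\mathbf 1\big[\Phi^\sigma(G)_j>1/2\big]=\Phi_{\rm assort}(G)_j
$$

*for all $G\in\mathcal D$ and all products $j$ of $G$.*

The proof is in Appendix A, and Table 1 compares it with the two earlier routes. The main saving is that we never compare WL colors across instances. As a result, we do not construct a common coloring or decide how many rounds to run it.

**Table 1.** Ingredients of the three routes to Theorem 1.

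| Task | Li et al. (2025) | Simulation route | This paper |
|---|---|---|---|
| Separate nodes by a network | Equivalence of networks and the WL test | Injective multiset code and induction on rounds | One 0/1 message, maximality and induction on rounds |
| Compare two instances | Joint hash functions, common depth and backward induction | Common coloring, common depth and an identification lemma | Connectivity |
| Fit the labels | Equivariant Stone–Weierstrass theorem | Table lookup | Table lookup |

### 3.2 Size Generalization

Now let $K=1$ and $M=0$. Write $v_j=v_{1j}$, and let $\mathcal R^*(G)$ be the optimal revenue. For $\delta>0$, let $\mathcal G_\delta$ consist of the instances with $|r_j-\mathcal R^*(G)|\ge\delta$ for all $j$. Each such instance has a unique optimal assortment (see Appendix B), again denoted by $\Phi_{\rm assort}(G)$.

For a finite set $\Lambda=\{\lambda_1,\dots,\lambda_m\}$ and $\beta>0$, define

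$$
\zeta(r,v)=\big(v\,(r-\lambda_s)^+\big)_{s=1}^m,\qquad
\rho(\boldsymbol y)=\max_s\,\min\{\lambda_s,y_s\},
$$

$$
\widehat{\mathcal R}(G)=\rho\Big(\sum_{i=1}^N\zeta(r_i,v_i)\Big),\qquad
p_j=\sigma\big(\beta\,(r_j-\widehat{\mathcal R}(G))\big). \tag{4}
$$

**Theorem 2.** *A two-layer GCN computes the probabilities in (4). For $\varepsilon\in(0,1/2)$, the following statements hold.*

*(a) Let $\mathcal D\subseteq\mathcal G_\delta$ be finite, and let $\Lambda$ contain $\mathcal R^*(G)$ for all $G\in\mathcal D$. Then $\widehat{\mathcal R}=\mathcal R^*$ on $\mathcal D$. If $\beta\ge(1/\delta)\log(1/\varepsilon-1)$, then $|p_j-\Phi_{\rm assort}(G)_j|\le\varepsilon$ for all $G\in\mathcal D$ and all $j$. The weighted cross-entropy loss on $\mathcal D$ tends to zero as $\beta\to\infty$.*

*(b) Let $\Lambda$ contain all multiples of $\delta/2$ in $[0,\bar r]$, and let $\beta\ge(2/\delta)\log(1/\varepsilon-1)$. Then the same error bound holds for every $G\in\mathcal G_\delta$ with prices at most $\bar r$, whatever its number of products.*

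Li et al. (2025) prove part (a) by taking the existence of $\zeta$ and $\rho$ from Zaheer et al. (2017). The explicit choice above removes that dependence. It also yields part (b), in which one network is accurate on instances of every size.

## 4. Other Aggregation Rules

The network implemented by Li et al. (2025) does not sum its messages $m_1,\dots,m_n$. In each coordinate, it uses the softmax rule $\sum_s m_se^{m_s}/\sum_s e^{m_s}$. Like the mean, this rule is unchanged when every message is duplicated, so it cannot encode multisets injectively. Both rules do retain relative frequencies, as Xu et al. (2019) observe for the mean, and this is enough for our argument.

**Corollary 1.** *Theorem 1 remains true if the sum in (1) is replaced by the mean or by the softmax rule, with Definition 1 unchanged.*

The corollary changes only the aggregation rule. The depth and the continuous functions remain unrestricted.

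## 5. Concluding Remarks

The finite-sample representation theorem follows from one observation: a network that distinguishes the most nodes gains nothing from another counting layer. The choice model enters only through (3), so the proof applies to any binary labels that respect isomorphisms.

Like the original theorem, the result concerns existence and says nothing about training. The theorem asks only for finite depth. Our argument gives a depth of at most the total number of nodes in the sample (Remark 1), whereas simulation gives bounds that depend only on the largest instance (D'Inverno et al. 2024).

## Appendix A. Proof of Theorem 1

It suffices to take $d_{\rm mid}=1$, since further coordinates can be set to zero. Let $U$ be the disjoint union of the node sets of the instances in $\mathcal D$.

Since $U$ is finite, each function in a network is evaluated at finitely many points, and we may prescribe its values there freely. Indeed, the polynomial $\sum_s y_s\prod_{t\ne s}\|a-a_t\|^2/\|a_s-a_t\|^2$ takes the values $y_s$ at given distinct points $a_s$. Thus, whatever messages a layer sends, we can choose its updates to assign distinct numbers to the distinct triples (type, previous feature, aggregate) that occur on $U$. Call such a layer *lossless*.

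Among all networks made of lossless layers, **choose one whose final feature $h:U\to\mathbb R$ takes the largest number of values.** The maximum exists because this number is at most $|U|$. By losslessness, $h(u)$ determines $\tau(u)$ and $Y_u$.

**Step 1: Equal features have equal neighborhoods.** Let $B(u)$ be the multiset of pairs $(Z_{uw},h(w))$ over $w\in\mathcal N(u)$. We claim that, for all $u,u'\in U$,

$$
h(u)=h(u')\ \Longrightarrow\ B(u)=B(u'). \tag{5}
$$

Suppose that $h(u)=h(u')$, but some pair occurs a different number of times in $B(u)$ and $B(u')$. Append a lossless layer whose message functions equal 1 at this pair and 0 at every other pair that occurs. The aggregates at $u$ and $u'$ differ. The new feature therefore separates $u$ from $u'$, and it still separates any two nodes that $h$ separates. It takes more values than $h$, a contradiction.

**Step 2: Features are distinct within an instance.** Fix $G\in\mathcal D$, together with its hash functions and its number $T$ from Definition 1. We show by induction on $l$ that, on the nodes of $G$, the value $h(u)$ determines $C_u^l$.

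For $l=0$, this holds because $h(u)$ determines $\tau(u)$ and $Y_u$. If it holds for $l-1$, then each summand in (2) is determined by $\tau(u)$ and $(Z_{uw},h(w))$. So $C_u^l$ is determined by $h(u)$ and $B(u)$, and by (5) it is determined by $h(u)$ alone.

Two nodes of $G$ with the same value of $h$ thus have the same type and the same color $C^T$. By unfoldability, they coincide.

**Step 3: One shared feature gives an isomorphism.** Let $h(u)=h(u')$, where $u$ lies in $G$ and $u'$ lies in $G'$. Call a node of $G$ and a node of $G'$ *partners* if they have the same value of $h$. By Step 2, each node has at most one partner.

Let $w,w'$ be partners and let $x\in\mathcal N(w)$. By (5), the pair $(Z_{wx},h(x))$ occurs in $B(w')$. Hence $x$ has a partner $x'\in\mathcal N(w')$, and $Z_{w'x'}=Z_{wx}$. Since $u$ has a partner and $G$ is connected, every node of $G$ has one. The same reasoning applies from $G'$ to $G$.

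The partner map is therefore a bijection that preserves edges and edge features. It preserves types and input features because it preserves $h$. So it is an isomorphism taking $u$ to $u'$.

**Conclusion.** By Step 3 and (3), products with the same value of $h$ have the same label. For each product $j$ of each $G\in\mathcal D$, we may therefore prescribe

$$
f_{\rm out}(h(j))=\big(2\,\Phi_{\rm assort}(G)_j-1\big)\log(1/\varepsilon-1).
$$

The output is $1-\varepsilon$ when the label is 1 and $\varepsilon$ when the label is 0. Since $\varepsilon<1/2$, both assertions follow. ∎

**Remark 1 (Depth).** Maximality is used only to obtain (5). One may instead start with a single lossless layer and append the layer of Step 1 for as long as (5) fails. Each addition increases the number of feature values, so at most $|U|$ layers are needed.

## Appendix B. Proof of Theorem 2

Take $d_{\rm mid}=m$ and store scalars in the first coordinate. In the first layer, product $j$ keeps $r_j$ and sends $\zeta(r_j,v_j)$ to the customer node, which applies $\rho$ to the sum. In the second layer, the customer node sends back $\widehat{\mathcal R}$, and product $j$ computes $\beta(r_j-\widehat{\mathcal R})$. With $f_{\rm out}$ reading the first coordinate, the output is (4).

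We next derive the classical threshold characterization of the MNL problem (see Rusmevichientong et al. 2010). The inequality $\mathcal R(\boldsymbol x)\le\mathcal R^*$ rearranges to

$$
\sum_j v_j(r_j-\mathcal R^*)\,x_j\le\mathcal R^*,
$$

with equality exactly when $\boldsymbol x$ is optimal. Let $F(\lambda)=\sum_jv_j(r_j-\lambda)^+$. Maximizing the left side over $\boldsymbol x$ gives $F(\mathcal R^*)=\mathcal R^*$. It also shows that, on $\mathcal G_\delta$, the unique optimum is $x_j=\mathbf 1[r_j>\mathcal R^*]$.

Since $F$ is nonincreasing, $\min\{\lambda,F(\lambda)\}$ equals $\lambda$ for $\lambda\le\mathcal R^*$ and is at most $\mathcal R^*$ otherwise. As $\widehat{\mathcal R}=\max_{\lambda\in\Lambda}\min\{\lambda,F(\lambda)\}$, we obtain

$$
\lambda\le\widehat{\mathcal R}\le\mathcal R^*\qquad\text{for every }\lambda\in\Lambda\text{ with }\lambda\le\mathcal R^*.
$$

In case (a), this gives $\widehat{\mathcal R}=\mathcal R^*$. In case (b), it gives $\mathcal R^*-\delta/2\le\widehat{\mathcal R}\le\mathcal R^*$, because $\mathcal R^*\in[0,\bar r]$. Thus $r_j-\widehat{\mathcal R}$ has the sign of $r_j-\mathcal R^*$, and its absolute value is at least $\delta$ in case (a) and $\delta/2$ in case (b). The error is at most $\sigma(-\beta\delta)$ and $\sigma(-\beta\delta/2)$, respectively. The stated choices of $\beta$ make these bounds at most $\varepsilon$.

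Finally, the loss in case (a) is a weighted average of the terms $-\log(1-|p_j-\Phi_{\rm assort}(G)_j|)$. Each term is at most $\log(1+e^{-\beta\delta})$, which tends to zero as $\beta\to\infty$. ∎

## Appendix C. Proof of Corollary 1

We repeat Appendix A with the new aggregate. If a fraction $q$ of the incoming messages equal 1 and the rest equal 0, the mean is $q$ and the softmax aggregate is $qe/(qe+1-q)$. Both are strictly increasing in $q$. Step 1 therefore shows that, whenever $h(u)=h(u')$, every pair has the same relative frequency in $B(u)$ and $B(u')$.

Step 2 compares only nodes of the same type within one instance. Such nodes have the same degree, namely $K+M$ for products and $N$ otherwise, so equal frequencies give $B(u)=B(u')$. Step 3 needs only that a pair occurring in one multiset occurs in the other, which equal frequencies also ensure. The conclusion is unchanged. ∎
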